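# Federated Proximal Methods Beyond Interpolation: For Smooth Convex Losses, Corrected Gradient Diversity Replaces the Condition Number up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The known advantage of FedExProx over gradient descent requires all clients to share a minimizer. Without this assumption, no method in the standard span model retains that guarantee. We identify a quantity that controls communication without it: the *corrected gradient diversity* $B$, the least constant with $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le B^2\|\nabla f(x)\|^2$ for all $x$. It does not require the local Hessians to be close, commuting or constant.

For convex $L$-smooth losses and initial distance $R$, we show that drift-corrected proximal steps with a decreasing stepsize reach accuracy $\varepsilon$ in $B\cdot\mathrm{polylog}(B,LR^2/\varepsilon)$ rounds. If the Polyak–Łojasiewicz condition also holds with constant $\mu$, then $B\le\sqrt\kappa$ for $\kappa=L/\mu$, and $\tilde O(B\log\frac1\varepsilon)$ rounds suffice, where $\tilde O$ hides powers of $\log\kappa$. With communication time $\eta$ and gradient time $\tau$, the total time is then $\tilde O((\eta B+\tau\sqrt\kappa)\log\frac1\varepsilon)$. The last two bounds are optimal among span methods up to the hidden factors. We also treat client sampling, unknown $B$, and two conditions that relax second-order similarity.

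## 1 Introduction

In federated learning, $n$ clients and a server jointly solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\operatorname{avg}_i f_i(x)\Big\},\qquad \operatorname{avg}_i:=\frac1n\sum_{i=1}^n, \tag{1}$$

where only client $i$ can access $f_i$. Communication is expensive, so a central question is when local work can replace it.

Anyszka et al. (2024) gave an answer for FedExProx. When the clients have a common minimizer, the number of rounds is governed by the conditioning of their averaged Moreau envelope, which can be far better than that of $f$. They ask for similar guarantees under weaker assumptions. The common minimizer is the most fragile of their assumptions, since label noise or a ridge penalty typically destroys it. This paper removes it, for general smooth convex losses.

### 1.1 Related Work

**Gradient methods.** We use two standard assumptions. The second is needed only where stated.

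**Assumption 1.1.** Each $f_i$ is convex and $L$-smooth. The function $f$ is not constant, and its set of minimizers $\mathcal X_*$ is nonempty. We write $x_*$ for a minimizer.

**Assumption 1.2 (PŁ condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x_*))$ for all $x$. We set $\kappa:=L/\mu$.

Under Assumption 1.2, an *$\varepsilon$-solution* is a point with $f(x)-f(x_*)\le\varepsilon(f(x_0)-f(x_*))$, where $\varepsilon\le1/2$. The symbol $\tilde O$ hides powers of $\log(2\kappa)$.

For strongly convex $f$, accelerated gradient descent (AGD) needs $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds (Nesterov, 2018). Unlimited local work cannot improve this in the worst case (Arjevani and Shamir, 2015). In the convex case, a shared minimizer alone does not help either (Patel et al., 2024).

**Drift correction.** Without a shared minimizer, uncorrected local steps are biased; Wang (2026) computes the worst-case bias exactly. Control variates remove the bias (Shamir et al., 2014; Karimireddy et al., 2020; Mishchenko et al., 2022), but the general guarantees remain polynomial in $\kappa$.

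**Similarity.** If the Hessians differ by at most $\delta$, the optimal number of rounds is of order $\sqrt{\delta/\mu}\log\frac1\varepsilon$ (Arjevani and Shamir, 2015; Kovalev et al., 2022; Jiang et al., 2024). Hendrikx et al. (2020) use one loss as a preconditioner for $f$. Richtárik et al. (2024) impose similarity only relative to $x_*$ and obtain $O((1+\delta^2/\mu^2)\log\frac1\varepsilon)$ iterations for a corrected stochastic proximal point method. All of these results need some or all local curvatures to be close to that of $f$.

**FedProx and FedExProx.** The Moreau envelope of a convex function $h$ is

$$M_h^\gamma(x):=\min_z\Big\{h(z)+\tfrac1{2\gamma}\|z-x\|^2\Big\},$$

and the minimizing $z$ is $\operatorname{prox}_{\gamma h}(x)$. FedProx (Li et al., 2020) averages the local proximal points, and FedExProx (Li et al., 2024) extrapolates this average. Both are gradient descent on $M^\gamma:=\operatorname{avg}_iM^\gamma_{f_i}$.

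Under *interpolation*, meaning $\nabla f_i(x_*)=0$ for all $i$, Anyszka et al. (2024) prove a bound of $O(\frac{L_\gamma}{\mu_\gamma^+}\log\frac1\varepsilon)$ rounds. Here $L_\gamma$ and $\mu^+_\gamma$ are the smoothness and PŁ constants of $M^\gamma$. Novoselov et al. (2026) study minimax rates under interpolation in different oracle models.

**Gradient diversity.** The ratio $\operatorname{avg}_i\|\nabla f_i(x)\|^2/\|\nabla f(x)\|^2$ was studied by Yin et al. (2018). It underlies the original analysis of FedProx and the extrapolation rule of FedExProx-GraDS. Without interpolation it is unbounded near $x_*$.

**Multiscale methods.** For two commuting positive definite matrices, alternating direction iterations with a cycle of stepsizes have complexity logarithmic in $\kappa$ (Peaceman and Rachford, 1955; Wachspress, 1962). This is the closest precedent we know for our bound. We also borrow the ideas of decreasing a smoothing parameter (Allen-Zhu and Hazan, 2016) and of increasing a regularizer to make gradients small (Allen-Zhu, 2018b).

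## 2 Contributions

All results use Assumption 1.1.

**1.** We introduce the corrected gradient diversity and prove that the number of rounds is nearly linear in it (Theorem 4.3). Smoothness and initial distance enter only through logarithms. To our knowledge, this is the first such guarantee for non-quadratic problems that have neither a shared minimizer nor similar curvatures.

**2.** Under the PŁ condition, the method runs in time $\tilde O((\eta B+\tau\sqrt\kappa)\log\frac1\varepsilon)$ using only gradient oracles. This is optimal among span methods up to the hidden factors (Theorems 4.5 and 4.6).

**3.** Under the PŁ condition, we allow partial participation and unknown $B$ (Theorems 5.1 and 6.1).

**4.** We add a multiplicative term to second-order similarity. For strongly convex $f$, we determine the resulting round complexity of span methods up to powers of $\log\kappa$ (Theorem 7.2).

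**5.** Under the PŁ condition and an envelope condition that tolerates constant-factor changes of curvature, the dependence on $\kappa$ is $\kappa^{o(1)}$ (Theorem 7.4).

The upper bounds are the new part. The lower bounds follow from the construction of Arjevani and Shamir (2015).

## 3 The Moreau Condition Number Is Not Enough

Could drift correction simply carry the ratio $L_\gamma/\mu_\gamma^+$ over to problems without interpolation? To answer this, we fix a model.

A *span method* starts at $0$ and forms only linear combinations of earlier vectors and oracle answers. During a round, client $i$ may call $\nabla f_i$ and $\operatorname{prox}_{\gamma f_i}$ any number of times, with any $\gamma$. All vectors are shared when the round ends.

**Proposition 3.1.** Let $\kappa\ge4$ and $\varepsilon\le e^{-8}$. There is a two-client quadratic problem satisfying Assumptions 1.1 and 1.2 with $L_\gamma/\mu^+_\gamma\le2$ at $\gamma=1/\mu$, on which every span method needs $\Omega(\sqrt\kappa\log\frac1\varepsilon)$ rounds to find an $\varepsilon$-solution.

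A well-conditioned envelope at a single stepsize is therefore not enough. We will control the envelopes at all stepsizes at once.

## 4 A Guarantee Without Interpolation

Set $d_i(x):=\nabla f_i(x)-\nabla f_i(x_*)$, so that $\operatorname{avg}_id_i=\nabla f$. These maps do not depend on the choice of $x_*$ (Appendix A).

**Definition 4.1.** For $\varepsilon\ge0$, the *corrected gradient diversity* $B_\varepsilon\in[1,\infty]$ is the least $B\ge1$ such that

$$\operatorname{avg}_i\|d_i(x)\|^2\le B^2\max\{\|\nabla f(x)\|^2,\varepsilon^2\}\qquad\text{for all }x .$$

The value $B_\varepsilon$ is non-increasing in $\varepsilon$. Under interpolation, $B_0^2$ is the supremum of the usual gradient diversity. Adding linear terms that sum to zero to the losses destroys interpolation but leaves $B_\varepsilon$ unchanged.

**Proposition 4.2.** Let Assumption 1.1 hold.

1. Under Assumption 1.2, $B_0\le\sqrt\kappa$.
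2. Under Assumption 1.2, if $\operatorname{avg}_i\|d_i(x)-\nabla f(x)\|^2\le\delta^2\operatorname{dist}(x,\mathcal X_*)^2$ for all $x$, then $B_0^2\le1+\delta^2/\mu^2$.
3. If $\operatorname{avg}_i\|\nabla f_i(x)\|^2\le\zeta^2+B^2\|\nabla f(x)\|^2$ for all $x$, then $B_\varepsilon\le B+2\zeta/\varepsilon$.
4. If all $f_i$ are separable in one orthonormal basis, which need not be known, then $B_0\le\sqrt n$.
5. Let $f_i(x)=\sum_j\phi_{ij}((A_ix)_j)$ with convex differentiable $\phi_{ij}$. Suppose the stacked matrix $A$ has full column rank. Then $B_0\le\sqrt n\,\chi_A\max_i\|A_i\|$, whatever the $\phi_{ij}$ are. Here $\chi_A:=\sup\|WA(A^\top WA)^{-1}\|$, taken over positive diagonal $W$, is finite (Stewart, 1989).

Our method repeats the following procedure.

> **Algorithm 1: Sweep$(y,r,D,B)$**
>
> 1. Each client forms $h_i(x):=f_i(x)-\langle\nabla f_i(y)-\nabla f(y),x\rangle$. Let $G_\gamma:=\operatorname{avg}_iM^\gamma_{h_i}$ and $G_0:=f$.
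> 2. Set $K:=\max\{2,\,1+\lceil\log_2(4LD/r)\rceil\}$ and $\theta:=1/(800K)$.
> 3. For $0\le k<K$, set $\sigma_k:=2^{-k}\cdot4D/r$ and $\gamma_k:=\theta\sigma_k/B^2$. Set $\gamma_K:=0$ and $x_0:=y$.
> 4. For $k=0,\dots,K-1$, run AGD from $x_k$ on
> $$\Phi_k(x):=G_{\gamma_{k+1}}(x)+\tfrac1{2\sigma_k}\|x-x_k\|^2$$
> to obtain $x_{k+1}$ with $\|\nabla\Phi_k(x_{k+1})\|\le\sqrt\theta\,r$.
> 5. Return $x_K$.

One gradient of $G_\gamma$ costs one round. Each client evaluates $\operatorname{prox}_{\gamma f_i}$ at a shifted point, or a gradient if $\gamma=0$, and the server receives only the average. The full method, *FedSweep*, halves $r$ after each sweep.

**Theorem 4.3.** Let Assumption 1.1 hold.

(a) Let $R\ge\operatorname{dist}(x_0,\mathcal X_*)$, $0<\varepsilon\le LR/2$ and $B\ge B_\varepsilon$. FedSweep finds $x$ with $\|\nabla f(x)\|\le\varepsilon$ in

$$O\big(B\,\ell^{5/2}\log(B\ell)\big)\ \text{ rounds},\qquad \ell:=\log_2(2LR/\varepsilon).$$

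If instead $B\ge B_0$ and $0<\varepsilon\le LR^2/2$, the same bound with $\ell:=\log_2(2LR^2/\varepsilon)$ yields $f(x)-f(x_*)\le\varepsilon$.

(b) Let Assumption 1.2 also hold, and let $B\ge B_0$. FedSweep finds an $\varepsilon$-solution in

$$O\Big(B\,\ell^{3/2}\log(B\ell)\,\log\frac{2\kappa}\varepsilon\Big)\ \text{ rounds},\qquad \ell:=\log_2(4\kappa).$$

**Example 4.4.** Take two clients with $f_i(x)=\sum_j\phi_{ij}(\langle u_j,x\rangle)$, where $(u_j)$ is an unknown orthonormal basis and $\mu\le\phi_{ij}''\le L$. Let client 1 have curvature $L$ along $u_1$ and $\mu$ along $u_2$, and let client 2 have the reverse. The other $\phi_{ij}$ are arbitrary.

The similarity constant is at least $(L-\mu)/2$. The condition number of $f$ relative to either client is at least $\kappa$. So the similarity bounds of Section 1.1 do not improve on $\sqrt\kappa$. Yet $B_0\le\sqrt2$, and FedSweep needs only $\mathrm{polylog}(\kappa)\log\frac1\varepsilon$ rounds.

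### 4.1 Total time is $\eta B+\tau\sqrt\kappa$ up to logarithms

We now charge for local work, as Anyszka et al. (2024) do. A round costs $\eta$, plus $\tau$ for each gradient evaluated by its busiest client.

**Theorem 4.5.** Let Assumptions 1.1 and 1.2 hold, and let $B_0\le B\le\sqrt\kappa$. If the clients approximate their proximal steps by AGD, then FedSweep finds an $\varepsilon$-solution in time

$$\tilde O\Big(\big(\eta B+\tau\sqrt\kappa\big)\log\frac1\varepsilon\Big).$$

By Proposition 4.2(1), this is never worse than the time $(\eta+\tau)\sqrt\kappa\log\frac1\varepsilon$ of AGD, apart from the hidden factors. Neither term can be improved.

**Theorem 4.6.** Let $2\le B\le\sqrt\kappa$ and $\varepsilon\le e^{-8}$. Consider two-client problems satisfying Assumptions 1.1 and 1.2 with $B_0\le B$. In the worst case, a span method needs $\Omega(B\log\frac1\varepsilon)$ rounds to find an $\varepsilon$-solution. If it uses only gradient oracles, it needs time $\Omega((\eta B+\tau\sqrt\kappa)\log\frac1\varepsilon)$.

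## 5 Partial Participation

Each $\Phi_k$ is a finite sum with condition number $\tilde O(B^2)$, so any finite-sum solver can be used in step 4.

**Theorem 5.1.** Let Assumptions 1.1 and 1.2 hold, and let $B_0\le B\le\sqrt\kappa$. Suppose that the server may contact $S\le n$ clients of its choice per round. With exact proximal steps, it can find an $\varepsilon$-solution in an expected number of rounds

$$\tilde O\Big(\Big(B+\frac{n+B\sqrt n}{S}\Big)\log\frac1\varepsilon\Big).$$

## 6 Adaptivity

The definition of $B_\varepsilon$ involves the unknown $x_*$. The server does not need its value, because it can check whether a sweep succeeded.

**Theorem 6.1.** Let Assumptions 1.1 and 1.2 hold, and let $0<\varepsilon\le\|\nabla f(x_0)\|/2$. Start with $B=1$. Whenever a sweep returns a point with gradient norm above $r/2$, discard the point and double $B$. This method uses only $L$ and $\mu$, and it finds $x$ with $\|\nabla f(x)\|\le\varepsilon$ in

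$$\tilde O\Big(B_\varepsilon\log\frac{\|\nabla f(x_0)\|}\varepsilon\Big)\ \text{ rounds.}$$

## 7 Better Theory under Relaxed Similarity

So far we have compared gradients only with their values at $x_*$. Comparing all pairs of points gives a generalization of second-order similarity.

**Assumption 7.1.** There are $B\ge1$ and $\delta\ge0$ such that, for all $x,y$,

$$\operatorname{avg}_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le B^2\|\nabla f(x)-\nabla f(y)\|^2+\delta^2\|x-y\|^2 .$$

For $B=1$ this is exactly average $\delta$-similarity. For $B>1$ the local Hessians may differ by order $L$ even when $\delta=0$.

**Theorem 7.2.** Let Assumptions 1.1 and 7.1 hold, and let $f$ be $\mu$-strongly convex. Put

$$\Gamma:=\min\Big\{\sqrt\kappa,\ B+\sqrt{B\delta/\mu}\Big\}.$$

A span method finds an $\varepsilon$-solution in $\tilde O(\Gamma\log\frac1\varepsilon)$ rounds. If $\Gamma\ge4$ and $\varepsilon\le e^{-8}$, every span method needs $\Omega(\Gamma\log\frac1\varepsilon)$ rounds on some two-client problem in this class.

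Gradient diversity can grow sharply when each Hessian is changed by a constant factor in the semidefinite order. The next condition allows for such changes. For a base point $y$, let

$$F_i(u):=f_i(y+u)-f_i(y)-\langle\nabla f_i(y),u\rangle,\qquad F:=\operatorname{avg}_iF_i .$$

**Assumption 7.3.** There are $a,b\ge1$ such that, for all $y$, $u$ and $\gamma>0$,

$$M_F^{b\gamma}(u)\le\tfrac1a\operatorname{avg}_iM^\gamma_{F_i}(au).$$

Assumption 7.1 with $\delta=0$ implies this with $b=B^2$ and any $a\ge1$. It also holds with $b=B^2$ if $C_i\preceq\nabla^2f_i(x)\preceq aC_i$ for all $x$, where the matrices $C_i\succeq0$ satisfy $\operatorname{avg}_iC_i^2\preceq B^2(\operatorname{avg}_iC_i)^2$. Both claims are checked in Appendix E.

**Theorem 7.4.** Let Assumptions 1.1, 1.2 and 7.3 hold with $2\le a\le\kappa$. With exact proximal steps, an $\varepsilon$-solution can be found in

$$\sqrt b\,\exp\Big(O\big(\sqrt{\log\kappa\cdot\log(a\log4\kappa)}\big)\Big)\log\frac1\varepsilon\ \text{ rounds.}$$

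For $a=\kappa^{o(1)}$ this is $\sqrt b\,\kappa^{o(1)}\log\frac1\varepsilon$.

### 7.1 Why does the condition number disappear?

Anyszka et al. (2024) trace the weakness of the first analysis of FedExProx to a comparison of $M^\gamma$ with $f$, which loses a factor $1+\gamma L$. We compare $M^\gamma$ with an *envelope* of $f$ instead. Under interpolation, Lemma A.1 gives

$$M_f^{B_0^2\gamma}\le M^\gamma\le f,$$

and $L$ does not appear.

After passing to conjugates, this comparison becomes a small additive error. As a result, halving $\gamma$ and taking one proximal step barely increases the gradient norm of the current surrogate. A small gradient can thus be carried from a heavily smoothed problem down to $f$ itself.

The gradient norm is also the right measure for drift correction. If $\|\nabla f(y)\|\le r$, then the gradients $\nabla f_i(y)$ estimate the unknown $\nabla f_i(x_*)$ with root-mean-square error at most $B_0r$. This is accurate enough to reach gradient norm $r/2$, which in turn improves the estimates.

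## 8 Conclusion

For smooth convex losses, local proximal steps can replace $\sqrt\kappa$ by the corrected gradient diversity, up to logarithms, without a shared minimizer. The gain is problem dependent, since $B_0$ can be of order $\sqrt\kappa$. We have not optimized the constants or the powers of the logarithms, and we report no experiments. We do not know whether the dependence on $\kappa$ in Theorem 7.4 is tight.

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018a.
- Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018b.
- Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.
- W. Anyszka, K. Gruntkowska, A. Tyurin and P. Richtárik. Tighter performance theory of FedExProx. arXiv:2410.15368, 2024.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
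- R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. arXiv:1506.07512, 2015.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
- X. Jiang, A. Rodomanov and S. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.
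- H. Li, K. Acharya and P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766, 2024.
- T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik. ProxSkip. *ICML*, 2022.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
- K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
- D. Peaceman and H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 1955.
- P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv preprint, 2024.
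- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 1989.
- E. Wachspress. Optimum alternating-direction-implicit iteration parameters for a model problem. *J. SIAM*, 1962.
- M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
- J. Xu. The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. *Computing*, 1996.
- D. Yin et al. Gradient diversity: a key ingredient for scalable distributed learning. *AISTATS*, 2018.

# Appendix

## A Background

Let $h$ be convex and $L$-smooth, with convex conjugate $h^*$. The envelope $M_h^\gamma$ is convex, $\min\{L,1/\gamma\}$-smooth, at most $h$, and non-increasing in $\gamma$. Moreover,

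$$\nabla M_h^\gamma(x)=\tfrac1\gamma\big(x-\operatorname{prox}_{\gamma h}(x)\big),\qquad (M_h^\gamma)^*=h^*+\tfrac\gamma2\|\cdot\|^2 .$$

Averaging the inequalities $\|d_i(x)\|^2\le2L\big(f_i(x)-f_i(x_*)-\langle\nabla f_i(x_*),x-x_*\rangle\big)$ gives

$$\operatorname{avg}_i\|d_i(x)\|^2\le2L\big(f(x)-f(x_*)\big). \tag{2}$$

In particular, each $\nabla f_i$ is constant on $\mathcal X_*$.

**Fact 1** (Karimi et al., 2016). Assumption 1.2 implies $\mu\operatorname{dist}(x,\mathcal X_*)\le\|\nabla f(x)\|$.

**Fact 2** (Schmidt et al., 2011, Proposition 4). Let $\Phi$ be $m$-strongly convex and $Qm$-smooth, with minimizer $\hat x$. If AGD uses gradients with errors of norm at most $\xi$, its iterates satisfy

$$\|z_t-\hat x\|\le4\sqrt Q\Big((1-Q^{-1/2})^{t/2}\|z_0-\hat x\|+\xi/m\Big).$$

With exact gradients, $O(\sqrt Q)$ steps halve $\Phi-\min\Phi$.

**Fact 3** (Allen-Zhu, 2018a, minibatch Katyusha). Consider an average of $n$ convex $Qm$-smooth functions plus a known $m$-strongly convex regularizer. With minibatch size $S$, the expected objective gap can be multiplied by $\xi\le1/2$ in $O((n/S+\sqrt Q+\sqrt{nQ}/S)\log\frac1\xi)$ steps. Each step accesses at most $S$ components.

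**Fact 4** (Frostig et al., 2015, Theorem 1.1). Let $f$ be $\mu$-strongly convex and $\lambda\ge2\mu$. An $\varepsilon$-solution can be computed with $O(\sqrt{\lambda/\mu}\log\frac1\varepsilon)$ calls to the following oracle. Given $c$, it starts at $c$ and divides the objective gap of $f+\frac\lambda2\|\cdot-c\|^2$ by $4(1+2\lambda/\mu)^{3/2}$.

**Lemma A.1.** Let $h_1,\dots,h_n$ be convex and differentiable, with average $h$. Suppose that $\operatorname{avg}_i\|\nabla h_i(x)\|^2\le b\|\nabla h(x)\|^2+c$ for all $x$, where $b>0$. Then, for every $\gamma>0$,

$$\operatorname{avg}_iM^\gamma_{h_i}\ge M_h^{b\gamma}-\gamma c/2 .$$

*Proof.* Fix $x$. Put $v:=\operatorname{prox}_{b\gamma h}(x)$ and $p:=\nabla h(v)=(x-v)/(b\gamma)$. Replacing $h_i$ by its tangent at $v$ gives

$$M^\gamma_{h_i}(x)\ge h_i(v)+\langle\nabla h_i(v),x-v\rangle-\tfrac\gamma2\|\nabla h_i(v)\|^2 .$$

The average of the right-hand sides is at least

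$$h(v)+b\gamma\|p\|^2-\tfrac\gamma2\big(b\|p\|^2+c\big)=M_h^{b\gamma}(x)-\gamma c/2.\qquad\square$$

## B Proofs of the Upper Bounds in Section 4

### B.1 Proof of Proposition 4.2

1. Combine (2) with Assumption 1.2.

2. We have $\operatorname{avg}_i\|d_i\|^2=\|\nabla f\|^2+\operatorname{avg}_i\|d_i-\nabla f\|^2$. Apply Fact 1 to the second term.

3. The hypothesis at $x_*$ gives $\operatorname{avg}_i\|\nabla f_i(x_*)\|^2\le\zeta^2$. By the triangle inequality, $(\operatorname{avg}_i\|d_i(x)\|^2)^{1/2}\le2\zeta+B\|\nabla f(x)\|$.

4. Work in the given basis. By convexity, the $j$th coordinates of all $d_i(x)$ have the same weak sign as $(x-x_*)_j$. Hence $\sum_i\|d_i\|^2\le\|\sum_id_i\|^2=n^2\|\nabla f\|^2$.

5. Let $W\succeq0$ be the diagonal matrix of secant slopes of the $\phi_{ij}'$ between $Ax_*$ and $Ax$, with slope $0$ where the arguments coincide. Put $w:=WA(x-x_*)$, with blocks $w_i$. Then $d_i=A_i^\top w_i$ and $A^\top w=n\nabla f(x)$. Applying the definition of $\chi_A$ to $W+tI$ and letting $t\downarrow0$ gives $\|w\|\le\chi_A\|A^\top w\|$. Finally, $\operatorname{avg}_i\|d_i\|^2\le\frac1n\max_i\|A_i\|^2\|w\|^2$. $\square$

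### B.2 One sweep

In this subsection, Assumption 1.1 holds, and the input of Algorithm 1 satisfies

$$\|\nabla f(y)\|\le r,\qquad \|y-x_*\|\le D,\qquad B\ge B_r .$$

**Lemma B.1 (monotonicity across stepsizes).** Let $0\le\gamma'\le\gamma$, $p=\nabla G_\gamma(x)$ and $p'=\nabla G_{\gamma'}(x')$. Then

$$\langle x'-x,\ p'-p\rangle\ge-\gamma B^2\big(\|p'\|^2+2r^2\big).$$

*Proof.* The $h_i$ average to $f$, and $\nabla h_i(z)=d_i(z)-(d_i(y)-\nabla f(y))$. Since a variance is at most the second moment, $\operatorname{avg}_i\|d_i(y)-\nabla f(y)\|^2\le B^2r^2$. Also $\operatorname{avg}_i\|d_i(z)\|^2\le B^2(\|\nabla f(z)\|^2+r^2)$. Thus

$$\operatorname{avg}_i\|\nabla h_i(z)\|^2\le2B^2\|\nabla f(z)\|^2+4B^2r^2\qquad\text{for all }z.$$

Lemma A.1 gives $M_f^{2B^2\gamma}-2\gamma B^2r^2\le G_\gamma\le G_{\gamma'}\le f$. Taking conjugates,

$$f^*(q)\le G_{\gamma'}^*(q)\le G_\gamma^*(q)\le f^*(q)+\gamma B^2\big(\|q\|^2+2r^2\big)\qquad\text{for all }q. \tag{3}$$

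So these conjugates have the same domain, and it contains $p$ and $p'$. Since $x\in\partial G_\gamma^*(p)$ and $x'\in\partial G_{\gamma'}^*(p')$,

$$G_\gamma^*(p')\ge G_\gamma^*(p)+\langle x,p'-p\rangle,\qquad G_{\gamma'}^*(p)\ge G_{\gamma'}^*(p')+\langle x',p-p'\rangle .$$

Adding these inequalities gives

$$\langle x'-x,p'-p\rangle\ge(G_\gamma^*-G_{\gamma'}^*)(p)-(G_\gamma^*-G_{\gamma'}^*)(p').$$

By (3), the first difference is nonnegative and the second is at most $\gamma B^2(\|p'\|^2+2r^2)$. $\square$

**Lemma B.2.** Let $x_1,\dots,x_K$ be any points that satisfy the condition in step 4, and put $p_k:=\nabla G_{\gamma_k}(x_k)$. Then, for $1\le k\le K$,

$$\|p_k\|\le r/2,\qquad\|x_k-x_*\|\le3D/2 .$$

In particular, $\|\nabla f(x_K)\|\le r/2$.

*Proof.* Put $e_k:=\nabla\Phi_k(x_{k+1})$. Then $\|e_k\|\le\sqrt\theta\,r$ and

$$x_{k+1}+\sigma_kp_{k+1}=x_k+\sigma_ke_k. \tag{4}$$

*Distances and the first gradient.* Apply Lemma B.1 with $(\gamma,x)=(\gamma_{k+1},x_{k+1})$ and $(\gamma',x')=(0,x_*)$. Since $\gamma_{k+1}\le\theta\sigma_k/(2B^2)$, it gives $\langle x_{k+1}-x_*,p_{k+1}\rangle\ge-\theta\sigma_kr^2$. Subtracting $x_*$ from (4) and squaring, we obtain

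$$\|x_{k+1}-x_*\|^2+\sigma_k^2\|p_{k+1}\|^2\le\|x_k-x_*+\sigma_ke_k\|^2+2\theta\sigma_k^2r^2 .$$

Since $K\ge2$, we have $\sqrt\theta\le1/40$ and $(1+\sqrt2)\sqrt\theta\le1/16$. Therefore

$$\max\big\{\|x_{k+1}-x_*\|,\ \sigma_k\|p_{k+1}\|\big\}\le\|x_k-x_*\|+\sigma_kr/16 .$$

As $\sum_k\sigma_k\le8D/r$, the distance bound follows. The case $k=0$ also gives $\|p_1\|\le r/4+r/16=5r/16$.

*Later gradients.* Let $k\ge1$. Apply Lemma B.1 with $(\gamma_k,x_k)$ and $(\gamma_{k+1},x_{k+1})$. Substituting (4) and dividing by $\sigma_k$ gives

$$\langle p_{k+1}-e_k,\ p_{k+1}-p_k\rangle\le\theta\big(\|p_{k+1}\|^2+2r^2\big).$$

Twice the left-hand side equals

$$\|p_{k+1}\|^2-\|p_k\|^2+\|p_{k+1}-p_k-e_k\|^2-\|e_k\|^2 .$$

Hence $(1-2\theta)\|p_{k+1}\|^2\le\|p_k\|^2+5\theta r^2$. Unrolling this recursion with $\theta K=1/800$ gives

$$\|p_k\|^2\le\frac{\|p_1\|^2+5\theta Kr^2}{1-2\theta K}\le\frac{400}{399}\Big(\frac{25}{256}+\frac1{160}\Big)r^2<\frac{r^2}4.\qquad\square$$

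**Lemma B.3.** Put $Q:=1+2B^2/\theta$. A fixed number $O(\sqrt Q\log Q)$ of AGD steps suffices for each $k$ in step 4, even if the gradients have errors of norm at most $r/(8Q^2)$. Consequently, a sweep takes $O(BK^{3/2}\log(BK))$ rounds.

*Proof.* The function $\Phi_k$ is $1/\sigma_k$-strongly convex and $Q/\sigma_k$-smooth. For $k<K-1$ this follows from $\sigma_k/\gamma_{k+1}=2B^2/\theta$. For $k=K-1$ it follows from $\sigma_{K-1}L\le1$.

The exact minimizer $\hat x$ of $\Phi_k$ is an admissible choice of $x_{k+1}$. So Lemma B.2 and (4) give $\|\hat x-x_k\|\le\sigma_kr$.

Since $\sqrt\theta\ge Q^{-1/2}$, every point within $\sigma_krQ^{-3/2}$ of $\hat x$ satisfies the condition in step 4. By Fact 2, such a point is reached in $O(\sqrt Q\log Q)$ steps under the stated errors. Finally, $Q=O(KB^2)$, and there are $K$ subproblems. $\square$

### B.3 Proof of Theorem 4.3

(a) Run sweep $j=0,1,\dots$ with $r_j:=2^{-j}LR$ and $D_j:=(3/2)^jR$. By Lemma B.2 and induction, its input is valid as long as $r_j\ge\varepsilon$. Since $LD_j/r_j=3^j$, this sweep has $K=O(j+1)$.

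After $J=\lceil\log_2(LR/\varepsilon)\rceil$ sweeps, the gradient norm is at most $\varepsilon$. Summing the costs in Lemma B.3 proves the first claim.

If $B\ge B_0$, all sweeps have valid input. By convexity, the objective gap after $J$ sweeps is at most $r_JD_J=(3/4)^JLR^2$. This proves the second claim.

(b) Take $r_j:=2^{-j}\|\nabla f(x_0)\|$ and $D_j:=r_j/\mu$, which is valid by Fact 1. Every sweep has $K=1+\lceil\log_2(4\kappa)\rceil$. After $J$ sweeps, the objective gap is at most

$$r_J^2/(2\mu)\le4^{-J}\kappa\big(f(x_0)-f(x_*)\big).$$

So $O(\log(2\kappa/\varepsilon))$ sweeps suffice. $\square$

### B.4 Proof of Theorem 4.5

Use the parameters from part (b) above. Then $Q=\tilde O(B^2)\le\tilde O(\kappa)$.

Suppose the server requests $\nabla G_\gamma(u)$ with $\gamma>0$. Client $i$ runs AGD from $u$ on $h_i+\frac1{2\gamma}\|\cdot-u\|^2$, obtains a point $z$, and reports $(u-z)/\gamma$. By Lemma B.3, it suffices that $z$ lie within $\gamma r/(8Q^2)$ of $\operatorname{prox}_{\gamma h_i}(u)$.

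By Fact 2 and Lemma B.2, every requested point has $\|u-y\|=O(\sqrt Q\,r/\mu)$. Since $\nabla h_i(y)=\nabla f(y)$, the initial distance to the proximal point is at most

$$\gamma\|\nabla h_i(u)\|\le\gamma\big(r+L\|u-y\|\big)=O(\gamma\kappa\sqrt Q\,r).$$

The local problem has condition number at most $1+\gamma L$. So $\tilde O(\sqrt{1+\gamma L})$ local steps suffice.

The $\gamma_k$ decrease geometrically, and $Q\gamma_0\le3\sigma_0=12/\mu$. Hence the number of sequential gradient evaluations in one sweep is

$$\tilde O\Big(\sqrt Q\sum_k\sqrt{1+\gamma_{k+1}L}\Big)=\tilde O\big(K\sqrt Q+\sqrt{Q\gamma_0L}\big)=\tilde O(\sqrt\kappa).$$

A sweep has $\tilde O(B)$ rounds, and there are $\tilde O(\log\frac1\varepsilon)$ sweeps. $\square$

## C Lower Bounds

The following is the alternating chain of Arjevani and Shamir (2015). We include a proof to fix the normalization.

**Lemma C.1.** Let $L'\ge4\mu$ and $\varepsilon\le e^{-8}$. There are two $\mu$-strongly convex, $L'$-smooth quadratics on which every span method needs $\Omega(\sqrt{L'/\mu}\log\frac1\varepsilon)$ rounds to find an $\varepsilon$-solution. If both clients instead hold the average of these quadratics, the same bound holds for the number of sequential gradient evaluations of a span method that uses only gradients.

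*Proof.* Put $\lambda:=(L'-\mu)/2$, and let $q\in(0,1)$ solve $\lambda(1-q)^2=2\mu q$. For $x\in\mathbb R^T$, set $\partial_tx:=x_{t+1}-x_t$ for $t<T$ and $\partial_Tx:=\sqrt{1-q}\,x_T$. For $i=1,2$, define

$$f_i(x):=\frac\mu2\|x\|^2+\frac\lambda2\sum_{t\equiv i\ (\mathrm{mod}\ 2)}(\partial_tx)^2-x_1 .$$

Each $f_i$ is $\mu$-strongly convex and $L'$-smooth. The optimality conditions show that the minimizer of $f$ has coordinates $x_{*,t}=cq^t$ for some $c>0$. Summation by parts gives

$$E_s:=\mu\sum_{t\ge s}x_{*,t}^2+\frac\lambda2\sum_{t\ge s}(\partial_tx_*)^2=\Big(\mu+\frac\lambda2(1-q)\Big)x_{*,s}^2 .$$

Let $V_s$ be the span of the first $s$ coordinate vectors. For $x\in V_s$ with $s<T$,

$$f(x)-f(x_*)\ge E_{s+1}/2=q^{2s}\big(f(0)-f(x_*)\big).$$

For each client and each $s\ge1$, one of $V_s$ and $V_{s+1}$ is invariant under all of its oracles. Hence all vectors lie in $V_{N+1}$ after $N$ rounds. The same holds after $N$ sequential evaluations of $\nabla f$, because $\nabla f(V_s)\subseteq V_{s+1}$.

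Finally, $\ln(1/q)\le(1-q)/\sqrt q=2/\sqrt{L'/\mu-1}$. For large enough $T$, an $\varepsilon$-solution therefore requires $N+1\ge\frac14\sqrt{L'/\mu-1}\,\ln\frac1\varepsilon$. $\square$

**Proof of Proposition 3.1.** Take $L'=L$. At $\gamma=1/\mu$, each envelope is $\mu$-smooth and $\mu/2$-strongly convex. $\square$

**Proof of Theorem 4.6.** For the number of rounds, take $L'=B^2\mu$. Proposition 4.2(1) gives $B_0\le B$. For the number of gradient evaluations, take $L'=L$ and identical clients, for which $B_0=1$. The larger of the two time bounds is at least half their sum. $\square$

## D Proofs for Sections 5 and 6

**Proof of Theorem 5.1.** Use the parameters of Theorem 4.3(b). A pass over all clients takes $\lceil n/S\rceil$ rounds and provides $\nabla f(y)$.

Solve each $\Phi_k$ using Fact 3, with components $M^{\gamma_{k+1}}_{h_i}$ (or $h_i$ when $\gamma_{k+1}=0$) and $\xi:=\theta/(2KQ^2)$. Suppose the earlier subproblems were solved successfully. By the proof of Lemma B.3, the initial gap is at most $Q\sigma_kr^2/2$. A final gap of $\theta\sigma_kr^2/(2Q)$ implies the condition in step 4. By Markov's inequality, this fails with probability at most $1/(2K)$.

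So a sweep succeeds with probability at least $1/2$. Test $\|\nabla f(x_K)\|\le r/2$ with one more pass, and repeat the sweep if the test fails. Substituting $Q=\tilde O(B^2)$ in Fact 3 gives the bound. $\square$

**Proof of Theorem 6.1.** Give each sweep the fixed budget of Lemma B.3, and use $D=r/\mu$. Start from $r=\|\nabla f(x_0)\|$, halve $r$ after each accepted sweep, and stop once $r\le\varepsilon$.

While $r>\varepsilon$, a sweep with $B\ge B_\varepsilon$ is accepted, by Lemma B.2. Hence $B\le2B_\varepsilon\le2\sqrt\kappa$ throughout. The costs of the discarded sweeps grow geometrically and sum to $\tilde O(B_\varepsilon)$. There are $\lceil\log_2(\|\nabla f(x_0)\|/\varepsilon)\rceil$ accepted sweeps, each of cost $\tilde O(B_\varepsilon)$. $\square$

## E Proofs for Section 7

### E.1 Proof of Theorem 7.2

Write $v:=x-y$, $\Delta_i:=\nabla f_i(x)-\nabla f_i(y)$ and $\Delta:=\operatorname{avg}_i\Delta_i$.

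*Upper bound.* If $\Gamma=\sqrt\kappa$, use AGD. Otherwise $B\le\sqrt\kappa$ and $\delta\le L$. Put $\lambda:=\max\{2\mu,\delta/B\}$. Since $\langle\Delta,v\rangle\ge0$,

$$\operatorname{avg}_i\|\Delta_i+\lambda v\|^2\le B^2\|\Delta\|^2+2\lambda\langle\Delta,v\rangle+(\delta^2+\lambda^2)\|v\|^2\le2B^2\|\Delta+\lambda v\|^2 .$$

So for every $c$, the losses $f_i+\frac\lambda2\|\cdot-c\|^2$ have $B_0\le\sqrt2B$. Their condition number is at most $1+\kappa$. Theorem 4.3(b) implements the oracle of Fact 4 in $\tilde O(B)$ rounds. The total is $\tilde O(B\sqrt{\lambda/\mu}\log\frac1\varepsilon)$, and $B\sqrt{\lambda/\mu}=O(\Gamma)$.

*Lower bound.* Put $L':=\min\{L,\max\{B^2\mu,2B\delta\}\}$, so that $L'/\mu\ge\Gamma^2/4\ge4$. For the pair in Lemma C.1, cocoercivity gives

$$\operatorname{avg}_i\|\Delta_i\|^2\le L'\langle\Delta,v\rangle\le L'\|\Delta\|\,\|v\| .$$

If $L'\le B^2\mu$, this is at most $B^2\|\Delta\|^2$, because $\mu\|v\|\le\|\Delta\|$. If $L'\le2B\delta$, it is at most $B^2\|\Delta\|^2+\delta^2\|v\|^2$. In both cases Assumption 7.1 holds, and Lemma C.1 gives the bound. $\square$

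### E.2 The examples for Assumption 7.3

Under Assumption 7.1 with $\delta=0$, Lemma A.1 applied to the $F_i$ gives $M_F^{B^2\gamma}\le\operatorname{avg}_iM_{F_i}^\gamma$. The right-hand side is convex and vanishes at $0$. Its value at $u$ is therefore at most $1/a$ times its value at $au$.

For the second example, put $q_i(u):=\frac12u^\top C_iu$ and $q:=\operatorname{avg}_iq_i$. Then $q_i\le F_i\le aq_i$. By Lemma A.1 and homogeneity,

$$M_F^{B^2\gamma}(u)\le aM_q^{B^2\gamma}(u)\le a\operatorname{avg}_iM_{q_i}^\gamma(u)=\tfrac1a\operatorname{avg}_iM^\gamma_{q_i}(au)\le\tfrac1a\operatorname{avg}_iM^\gamma_{F_i}(au).$$

### E.3 Proof of Theorem 7.4

We use a recursive two-level scheme, a nonlinear relative of auxiliary space preconditioning (Xu, 1996).

Fix $W\ge2$ and put $\xi:=1/(5\sqrt a\,(1+W))$. Consider the functions

$$\varphi=f+\tfrac1{2\sigma}\|\cdot-c\|^2 .$$

Let $T(\bar\sigma)$ be a number of rounds sufficient to multiply $\|\nabla\varphi\|$ by $\xi$, for every center $c$, every starting point and every $\sigma\le\bar\sigma$. Gradient descent gives $T(1/L)=O(\log(aW))$. For larger $\sigma$, put

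$$\beta:=\frac\sigma{4W},\qquad\gamma:=\frac\beta b,\qquad\Psi(x):=\varphi(x)-\min\varphi+\tfrac32\beta\|\nabla\varphi(x)\|^2 .$$

We describe one iteration from a point $y$. Write $g:=\nabla\varphi(y)$ and $\Delta:=\varphi(y)-\min\varphi$, and take the $F_i$ at base point $y$.

*Coarse step.* Let $G:=\operatorname{avg}_iM^\gamma_{F_i}$ and

$$\Phi(w):=\langle g,w\rangle+G(w)+\tfrac1{2\sigma}\|w\|^2 .$$

Since $0\le G\le F$, we have $\Phi(0)=0$ and $\min\Phi\le-\Delta$. The condition number of $\Phi$ is at most $1+4Wb$. So $O(\sqrt{Wb})$ rounds of AGD give a point $w$ with $\Phi(w)\le-\Delta/2$. This also forces $\|w\|\le2\sigma\|g\|$.

Put $u:=w/a$ and

$$H(x):=\varphi(x)+\tfrac1{8\beta}\|x-y-u\|^2 .$$

By Assumption 7.3, some $v$ satisfies $F(v)+\frac1{2\beta}\|v-u\|^2\le G(w)/a$. We have

$$\langle g,v-u\rangle\le\beta\|g\|^2+\tfrac1{4\beta}\|v-u\|^2,\qquad\|v\|^2\le2\|u\|^2+2\|v-u\|^2 .$$

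Using these together with $\sigma\ge8\beta$ and $a\ge2$, we obtain

$$\begin{aligned}
H(y+v)-\varphi(y)&=\langle g,v\rangle+F(v)+\tfrac1{2\sigma}\|v\|^2+\tfrac1{8\beta}\|v-u\|^2\\
&\le\langle g,u\rangle+\tfrac1\sigma\|u\|^2+F(v)+\tfrac1{2\beta}\|v-u\|^2+\beta\|g\|^2\\
&\le\tfrac1a\Phi(w)+\beta\|g\|^2\ \le\ -\tfrac\Delta{2a}+\beta\|g\|^2 .
\end{aligned}$$

Since $1-\frac1{2a}\ge\frac34$, it follows that

$$\min H-\min\varphi\le\big(1-\tfrac1{2a}\big)\Psi(y). \tag{5}$$

*Fine step.* Up to an additive constant, $H$ has the same form as $\varphi$, with parameter at most $4\beta=\sigma/W$. Also $\|\nabla H(y)\|\le(1+W)\|g\|$. Starting at $y$, we therefore find in $T(\sigma/W)$ rounds a point $y^+$ whose residual $e:=\nabla H(y^+)$ satisfies $\|e\|^2\le\|g\|^2/(25a)$.

Since $\nabla\varphi(y^+)=e-(y^+-y-u)/(4\beta)$, Young's inequality gives

$$\tfrac32\beta\|\nabla\varphi(y^+)\|^2\le6\beta\|e\|^2+\tfrac1{8\beta}\|y^+-y-u\|^2 .$$

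Strong convexity gives $H(y^+)-\min H\le2\beta\|e\|^2$. Combining these bounds with (5),

$$\Psi(y^+)\le\min H-\min\varphi+8\beta\|e\|^2\le\big(1-\tfrac1{4a}\big)\Psi(y).$$

*Recursion.* By strong convexity of $\varphi$,

$$\tfrac32\beta\|\nabla\varphi\|^2\le\Psi\le3W\beta\|\nabla\varphi\|^2 .$$

So $O(a\log(aW))$ iterations multiply $\|\nabla\varphi\|$ by $\xi$. Hence, for an absolute constant $C$,

$$T(\sigma)\le Ca\log(aW)\big(\sqrt{Wb}+T(\sigma/W)\big).$$

Starting from $\sigma=4/\mu$, the recursion has depth $m=\lceil\ln(4\kappa)/\ln W\rceil$. This gives

$$T(4/\mu)\le\sqrt{Wb}\,\big(O(a\log(aW))\big)^{m+1}.$$

Choose $\ln W:=\sqrt{\ln(4\kappa)\,\ln(a\ln4\kappa)}$. As $2\le a\le\kappa$, we get $W\ge2$ and $T(4/\mu)\le\sqrt b\,\exp(O(\ln W))$.

*Outer loop.* Apply this solver with $\sigma=4/\mu$, using the current point $y$ as both center and starting point. Its output $x$ has $\|\nabla\varphi(x)\|\le\xi\|\nabla f(y)\|$.

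The exact minimizer $\operatorname{prox}_{\sigma f}(y)$ is within $\operatorname{dist}(y,\mathcal X_*)$ of $y$, and within $\sigma\|\nabla\varphi(x)\|$ of $x$. By Fact 1,

$$\|\nabla f(x)\|\le\|\nabla\varphi(x)\|+\frac{\|x-y\|}\sigma\le\Big(2\xi+\frac14\Big)\|\nabla f(y)\|\le\frac12\|\nabla f(y)\| .$$

As in Theorem 4.3(b), $O(\log(2\kappa/\varepsilon))$ repetitions give an $\varepsilon$-solution. The extra factor $\log\kappa$ is absorbed by $\exp(O(\ln W))$. $\square$
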